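# Confidence ellipsoids for regression coefficients of one mixture component when the other components are arbitrary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-sample confidence ellipsoids are constructed for the linear regression in one component of a mixture with known varying concentrations. Nothing is assumed about the other components. For the slopes, the ellipsoids are as small, up to a constant, as those given by a classified sample of the same effective size. They are computed in polynomial time. The number of observations required is nearly linear in the dimension and does not depend on the noise level or on any condition number. Lower bounds show that the ellipsoids have minimax optimal size.

## 1 Introduction

The subject of this paper is the smallest possible size of a nonparametric confidence set for the regression coefficients of one mixture component. The concentrations of the components are known and vary between observations, while their distributions are unknown [16].

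Miroshnichenko and Maiboroda [19] compared two confidence ellipsoids in this model. One uses the weighted least squares (LS) estimator of [14], and the other uses the EM estimator for a normal mixture. Their simulations reveal a defect of each. With small regression errors, the LS ellipsoids have over a thousand times the volume of the EM ones, even at $n=10^6$ (Experiment 2). With Student errors, the coverage of the EM ellipsoids falls from the nominal 0.95 to as little as 0.634 (Experiment 4). The first defect is visible in the LS dispersion matrix, which contains the moments of all components and the differences between their coefficients. One remote or heavy-tailed component can spoil inference on the others.

Adaptive and efficient estimators for such mixtures were studied in [15, 18], and jackknife confidence sets in [17]. These are limit theorems for a fixed mixture in a fixed dimension. They do not give guarantees uniform over the other components.

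Arbitrary other components are allowed in robust statistics, where the concentrations do not vary. There the estimation error does not tend to zero, and computation is costly. For a regression component of concentration $p<1/2$ in dimension $d$, the algorithms of [10, 21] use $d^{\mathrm{poly}(1/p)}$ observations to produce a short list of candidates. By [4], statistical query algorithms cannot avoid this cost. Even with few outliers, efficient algorithms of this type need nearly $d^2$ observations to estimate a normal covariance matrix in operator norm [5]. See [1] for the corresponding question in regression.

We show that known varying concentrations remove both obstacles. Let $N$ be the effective sample size, defined in Section 2. Suppose that the component of interest has error variance $\sigma^2$ and bounded standardized moments of order $q>2$. For a fixed confidence level, the minimax radii in this component's own metric have the following orders.

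| Errors of the component | Slopes | All coefficients |
|---|---|---|
| independent of the regressors, symmetric | $\sigma\sqrt{d/N}$ | $\sigma\sqrt{d/N}$ |
| independent of the regressors | $\sigma\sqrt{d/N}$ | $\sigma\sqrt{d/N}+\sigma N^{-1/2+1/(2q)}$ |
| only uncorrelated with the regressors | $\sigma(d/N)^{1/2-1/q}$ | $\sigma(d/N)^{1/2-1/q}$ |

The last row holds up to logarithms and a leverage factor of the concentrations. All rows are attained in polynomial time once $N$ exceeds $d$ by factors of the same kind. For example, suppose that half of the sample contains the component with concentration $p$, and the other half contains only the second, arbitrary component. Then $d/p^2$ observations suffice, up to logarithms.

The main difficulty is to estimate the second-moment matrix of the component with small relative error in every direction. Recursive preconditioning, as used for private estimation in [9], needs a new subsample for each halving of the condition number. In our construction one subsample serves any number of rescaling steps. New subsamples are needed only to halve the number of unresolved directions.

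Several ingredients are borrowed. Weighted means of bounded functions act as statistical queries [11]. Truncation along eigenspaces and halving of their dimension come from [3, 12]. Determinant arguments for repeated rescaling appear in [7], and Sheppard's formula is used as in [8]. The last step is Huber-type regression with truncated regressors, cf. [20]. The slower exponents have counterparts under contamination [2] and local privacy [6].

Section 2 describes the model. Weighted means are studied in Section 3 and applied to the second-moment matrix in Section 4. The ellipsoids are constructed in Section 5. Lower bounds are proved in Section 6, and Section 7 discusses the limits of the results.

## 2 The model

We observe independent vectors $\xi_j=(Y_j,X_j^T)^T\in\mathbb R^{d+1}$ with distributions
$$
P_j=\sum_{m=1}^M p_j^mF_m,\qquad j=1,\dots,n.
$$
Here $d\ge2$ and the first regressor equals 1. The concentrations $p_j=(p_j^1,\dots,p_j^M)^T$ are known, and $\Gamma_n=n^{-1}\sum_jp_jp_j^T$ is nonsingular. Fix a component $k$ and define its effective sample size and the leverage factor by
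$$
N=\frac n{(\Gamma_n^{-1})_{kk}},\qquad \nu=\max_j p_j^T\Gamma_n^{-1}p_j .
$$
Always $N\le n$ and $\nu\ge M$. If $\det\Gamma_n\ge c_0$, as in [19], then $N\ge c_0n$ and $\nu\le1/c_0$. In the two-sample example of Section 1, $\nu=2$ and $N\ge np^2/4$.

Write $F=F_k$, $Fh=\int h\,dF$ and $\bar P=n^{-1}\sum_jP_j$. Throughout, **the distributions $F_m$, $m\ne k$, are arbitrary**.

Fix $q>2$ and $L\ge1$. The class $\mathcal F$ consists of all $F$ for which $S=F[\xi\xi^T]$ is finite and nonsingular and
$$
(F|v^T\xi|^q)^{1/q}\le L\,(v^TSv)^{1/2}\quad\text{for all }v. \tag{1}
$$
Put
$$
D=F[XX^T],\qquad b=b^k=D^{-1}F[XY],\qquad \varepsilon=Y-X^Tb,\qquad \sigma^2=F\varepsilon^2 .
$$
The subclass $\mathcal F_{\rm ind}$ requires $\varepsilon$ to be independent of $X$, as in [19]. The subclass $\mathcal F_{\rm sym}\subset\mathcal F_{\rm ind}$ also requires $\varepsilon$ to be symmetric.

Condition (1) restricts neither $b$, nor $\sigma$, nor the condition number $\kappa$ of $S$. It holds if $X$ and $\varepsilon$ satisfy it separately with constant $L/\sqrt2$. In particular, it covers all four experiments of [19] with $q=4$.

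Distances between coefficient vectors are measured by
$$
\|v\|_D^2=v^TDv,\qquad \|v\|_\Sigma^2=\operatorname{Var}_F(X^Tv)=\min_s\|v+se_1\|_D^2 ,
$$
where $e_i$ denotes the $i$-th coordinate vector. The seminorm $\|\cdot\|_\Sigma$ involves only the slopes.

Let $0<\alpha\le1/4$, $t=\ln(2/\alpha)$ and $\ell=\ln(n/\alpha)$. Unless stated otherwise, the positive constants $C,c$ depend only on $q,L$. Our sample size condition is
$$
N\ge C_0\,\nu\,d\,\ell^7, \tag{2}
$$
with $C_0=C_0(q,L)$ sufficiently large.

**Note.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Frobenius norms. By the Minkowski and Hölder inequalities, (1) gives, for every linear image $u$ of $\xi$ and every event $E$,
$$
F|u|^q\le L^q(F|u|^2)^{q/2},\qquad F[uu^T1_E]\preceq L^2F(E)^{1-2/q}\,F[uu^T]. \tag{3}
$$

## 3 Weighted means on subsamples

We use symmetrization, the contraction principle [13, Lemma 6.3 and Theorem 4.12], the bounded differences inequality and the following standard facts.

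**(A)** Matrix Chernoff bounds [22]. Let $Z$ be a sum of independent positive semidefinite $m\times m$ matrices of norm at most $B$. If $\mathsf EZ=I$, then $I/2\preceq Z\preceq2I$ with probability at least $1-2me^{-1/(8B)}$. In general, $(\mathsf E\|Z\|^s)^{1/s}\le C(\|\mathsf EZ\|+B(s+\ln m))$ for $s\ge1$.

**(B)** Matrix Bernstein bound [22]. Let $Z$ be a sum of independent centered symmetric $m\times m$ matrices of norm at most $B$. Then $\|Z\|\le C(\sqrt{s\|\mathsf EZ^2\|}+Bs)$ with probability at least $1-2me^{-s}$.

**(C)** Entropy bound [23, Sections 2.2 and 2.6]. Let $\mathcal H$ be a class of $\pm1$-valued functions of VC dimension at most $m\ge1$. For fixed points $x_j$, numbers $c_j$ and independent random signs $\zeta_j$,
$$
\mathsf E\sup_{h\in\mathcal H}\Big|\sum_j\zeta_jc_jh(x_j)\Big|\le C\Big(m\sum_jc_j^2\Big)^{1/2}.
$$

Split the sample at random. Each index independently joins a given part with a probability $f$, called the share of that part. There are $K=\lceil C\ell^3\rceil$ *small* parts, each of share $1/(2K)$. There are also parts $J_0,\dots,J_{i_0}$, where $i_0=\lceil2\ell\rceil$, with shares $f_0=1/4$ and $f_i=1/(8i^2)$. These are reserved for Section 5. Unassigned indices are discarded.

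Call an event *likely* if its conditional probability, given everything drawn before it, is at least $1-e^{-2\ell}$ whenever the preceding likely events have occurred. We use at most $C\ell^3\le n$ likely events, so they all occur with probability at least $1-\alpha/2$. The assertions of Sections 3 and 4 are made on their intersection.

**Lemma 1.** *For every part $J$ of share $f$,*
$$
G_J:=\sum_{j\in J}p_jp_j^T\succeq\tfrac12fn\Gamma_n,\qquad \tfrac12fn\bar P\le\sum_{j\in J}P_j\le2fn\bar P .
$$

*Proof.* The matrices $(n\Gamma_n)^{-1/2}p_jp_j^T(n\Gamma_n)^{-1/2}$ have norm at most $\nu/n$. By Cauchy–Schwarz,
$$
(p_j^m)^2\le\nu(\Gamma_n)_{mm}\le\frac\nu n\max_ip_i^m\sum_ip_i^m ,
$$
so $p_j^m/\sum_ip_i^m\le\nu/n$. Apply (A) to these matrices and, for each $m$, to these numbers, all multiplied by $1\{j\in J\}/f$. The resulting bounds are likely because $fn/\nu\ge cC_0\ell^4$. ∎

On a part $J$ we use the minimax weights of [16]:
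$$
a_j=e_k^TG_J^{-1}p_j,\qquad \hat Fh=\sum_{j\in J}a_jh(\xi_j).
$$
Since $\sum_Ja_jp_j=e_k$, we have $\mathsf E\hat Fh=Fh$ for every bounded $h$. Lemma 1 and Cauchy–Schwarz give
$$
\sum_Ja_j^2=(G_J^{-1})_{kk}\le\frac2{fN},\qquad a_j^2\le\frac{4\nu}{f^2Nn}. \tag{4}
$$
Put $N_0=N/(2K\nu)$. On a small part it follows that
$$
fn\ge N_0,\qquad |a_j|\le2/N_0,\qquad \sum_Ja_j^2P_j\le8\bar P/N_0. \tag{5}
$$
Finally, set
$$
\eta=\ell^2\sqrt{d/N_0},\qquad R=\ell\eta^{-2/q},\qquad \gamma=\eta^{1-2/q}=R\ell\sqrt{d/N_0}.
$$
Then $\eta^2\le C\nu d\ell^7/N$. By the choice of $C_0$, both $\eta$ and $\gamma$ can be made smaller than any prescribed constant.

The next lemma truncates the other components while preserving almost all of $F$.

**Lemma 2.** *Let $u$ be a linear image of $\xi$ of dimension at most $d+1$, determined by the parts already used. Assume that $U=F[uu^T]\preceq I$. From at most $C\ell$ new small parts one can compute an indicator function $w=w(u)$ and a symmetric matrix $\hat U$ such that*
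$$
w|u|^2\le2Rd,\qquad F\{w=0\}\le C\eta,\qquad \bar P[wuu^T]\preceq CR\ell I, \tag{6}
$$
*and $\|\hat U-U\|\le C_1\gamma$, where $C_1=C_1(q,L)$.*

*Proof.* We construct decreasing orthogonal projections $\Pi_i$ of ranks $r_i$, starting from $\Pi_0=I$. Given $\Pi_i\ne0$, put $w_i=1\{|\Pi_iu|^2\le Rr_i\}$ and compute on a new part
$$
Z_i=\frac1{fn}\sum_{j\in J}w_i(u_j)\,\Pi_iu_ju_j^T\Pi_i .
$$
Let $\Pi_{i+1}$ project onto the eigenvectors of $Z_i$ with eigenvalues above $4R$. Since $|J|\le2fn$, we have $\operatorname{tr}Z_i\le2Rr_i$, and hence $r_{i+1}<r_i/2$. Thus $\Pi_s=0$ for some $s\le C\ell$.

Put $w=\prod_{i<s}w_i$. The first bound in (6) follows from $w\le w_0$. By (3) and Markov's inequality, $F\{w=0\}\le sL^qR^{-q/2}\le C\eta$.

Apply (A) to $Z_i+RI$ normalized by its expectation, splitting $RI$ into small deterministic summands. The normalized summands have norm at most $2d/N_0$. So it is likely that $\mathsf EZ_i\preceq2Z_i+RI$. By Lemma 1,
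$$
\bar P[w\Pi_iuu^T\Pi_i]\preceq4Z_i+2RI .
$$
On the range of $\Pi_i-\Pi_{i+1}$ the right side is at most $18R$. These ranges are orthogonal, so the triangle inequality gives
$$
\big(\bar P[w(v^Tu)^2]\big)^{1/2}\le\sqrt{18R}\sum_{i<s}|(\Pi_i-\Pi_{i+1})v|\le\sqrt{18Rs}\,|v| .
$$
This proves (6).

On one more part compute $\hat U=\hat F[wuu^T]$. Its bias has norm at most $C\gamma$ by (3). By (5) and (6), its centered summands have norm at most $CRd/N_0$, and their total matrix variance has norm at most $CR^2d\ell/N_0$. By (B), it is likely that $\|\hat U-\mathsf E\hat U\|\le CR\ell\sqrt{d/N_0}=C\gamma$. ∎

Lemma 2 needs new data for each $u$. The following bounds hold for all linear images at once, and so permit unlimited reuse of one part. Fix $\delta=2^{-11}$.

**Lemma 3.** *Let $u,w$ be as in Lemma 2, and compute $\hat F$ on one new small part. There is $\tau=\tau(q,L)>0$ with the following property. Simultaneously for all linear images $z$ of $\xi$ with $F|z|^2\le1$, the vector $\bar z=z/\sqrt{1+\tau|z|^2}$ satisfies*
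$$
\|\hat F[\bar z\bar z^T]-F[zz^T]\|_1\le\delta,\qquad \|\hat F[w\bar zu^T]-F[zu^T]\|_2\le\delta .
$$

*Proof.* Let $\mathcal H$ be the class of functions $\operatorname{sign}(s+v^T\xi)$, with $\operatorname{sign}0=1$. This class and the class of its pairwise products have VC dimension at most $Cd$.

1\. Consider the functions $h=\xi^TA\xi/(1+\xi^TA'\xi)$ with $0\preceq A\preceq A'$. Take independent $v_0\sim\mathcal N(0,A)$, $v_1,v_2\sim\mathcal N(0,A'-A)$ and $s_1,s_2\sim\mathcal N(0,1)$. For fixed $\xi$, the normal variables $s_i+(v_0+v_i)^T\xi$, $i=1,2$, have correlation $h(\xi)$. Sheppard's formula gives
$$
h(\xi)=\sin\Big(\frac\pi2\,\mathsf E\prod_{i=1}^2\operatorname{sign}\big(s_i+(v_0+v_i)^T\xi\big)\Big).
$$
Thus $h$ is a fixed Lipschitz function, vanishing at zero, of an average of pairwise products from $\mathcal H$. Symmetrization, contraction, (C) and (5) yield
$$
\mathsf E\sup_h|(\hat F-F)h|\le C\sqrt{d/N_0}.
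$$
By bounded differences, it is likely that this supremum is at most $C\eta$.

For every orthogonal projection $\Pi$, the function $\tau|\Pi\bar z|^2$ is one of the functions $h$. A symmetric matrix $Z$ satisfies $\|Z\|_1\le2\sup_\Pi|\operatorname{tr}\Pi Z|$. Hence
$$
\|(\hat F-F)[\bar z\bar z^T]\|_1\le C\eta/\tau. \tag{7}
$$

2\. Put $\Delta=\sup_{h\in\mathcal H}|(\hat F-F)[whu]|$ and $\Lambda=\|\sum_Ja_j^2w(u_j)u_ju_j^T\|$. Symmetrize and condition on the data. For a unit vector $v$, apply (C) and bounded differences with $c_j=a_jw(u_j)v^Tu_j$, noting that $\sum c_j^2\le\Lambda$. A union bound over a $1/2$-net of at most $5^{d+1}$ unit vectors gives
$$
(\mathsf E\Delta^\ell)^{1/\ell}\le C\sqrt{d+\ell}\,(\mathsf E\Lambda^{\ell/2})^{1/\ell}.
$$
By (A), (5) and (6),
$$
(\mathsf E\Lambda^\ell)^{1/\ell}\le C(R\ell/N_0+Rd\ell/N_0^2)\le CR\ell/N_0 .
$$
So $(\mathsf E\Delta^\ell)^{1/\ell}\le C\gamma$. By Markov's inequality, it is likely that $\Delta\le C\gamma$.

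Let $(g_0,g)$ be standard normal and put $h_g=\operatorname{sign}(g_0+\sqrt\tau\,g^Tz)\in\mathcal H$. Then $\bar z=\sqrt{\pi/(2\tau)}\,\mathsf E[gh_g]$, and therefore
$$
(\hat F-F)[w\bar zu^T]=\sqrt{\pi/(2\tau)}\;\mathsf E\big[g\,(\hat F-F)[wh_gu^T]\big].
$$
Both expectations are over $(g_0,g)$. The coordinates of $g$ are orthonormal in $L^2$, so Bessel's inequality gives
$$
\|(\hat F-F)[w\bar zu^T]\|_2\le\sqrt{\pi/(2\tau)}\,\Delta\le C\gamma/\sqrt\tau. \tag{8}
$$

3\. It remains to bound the biases. By (3),
$$
m_\tau:=F[|z|^2\min(1,\tau|z|^2)]\le C\tau^{\min(1,\,q/2-1)} .
$$
Clearly $\|F[zz^T-\bar z\bar z^T]\|_1\le m_\tau$. Since $F[uu^T]\preceq I$, we also have
$$
\|F[(z-w\bar z)u^T]\|_2^2\le F|z-w\bar z|^2\le m_\tau+C\gamma .
$$
Choose first $\tau$ small and then $C_0$ large, and add these bounds to (7) and (8). ∎

## 4 Estimator for the normalizing matrix

Running time counts arithmetic operations and eigendecompositions of symmetric matrices.

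**Theorem 1.** *Assume that*

1. *$F\in\mathcal F$;*
2. *condition (2) holds.*

*Then there is an estimator $\hat S$ such that, with probability at least $1-\alpha/2$,*
$$
S\preceq\hat S\preceq(1+C\rho_3)S,\qquad \rho_3=\Big(\frac{\nu d\ell^7}N\Big)^{1/2-1/q}.
$$
*On the same event its running time is polynomial in $n$ and $\ln\kappa$.*

*Proof.* We first estimate $\operatorname{tr}S$. By (3), $F\{|\xi|^2>\operatorname{tr}S/2\}\ge4c_1$ for some $c_1=c_1(q,L)>0$. On one small part, (C) and bounded differences make it likely that
$$
\sup_s|(\hat F-F)1\{|\xi|^2>s\}|\le c_1 .
$$
Let $\hat s$ be twice the smallest $s\ge0$ with $\hat F1\{|\xi|^2>s\}\le2c_1$. The two preceding bounds and Markov's inequality give $\operatorname{tr}S\le\hat s\le2\operatorname{tr}S/c_1$.

The procedure now runs in stages. The input of a stage is a linear image $u$ of $\xi$, of dimension $d+1-r$, such that
$$
I/4\preceq F[uu^T]\preceq I. \tag{9}
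$$
Initially $u$ is empty and $r=d+1$. A stage with $r\ge1$ produces a new input for which $r$ is less than half as large. It has three steps.

*Step 1: normalization.* Apply Lemma 2. By (9), $U\preceq\hat U+C_1\gamma I\preceq(1+8C_1\gamma)U$. Replace $u$ by $(\hat U+C_1\gamma I)^{-1/2}u$. The new matrix $U=F[uu^T]$ satisfies
$$
I\preceq U^{-1}\preceq(1+8C_1\gamma)I\preceq(1+\delta)I. \tag{10}
$$
If $r=0$, write $u=\Theta\xi$ and return $\hat S=(\Theta^T\Theta)^{-1}$. Then (10) is the assertion of the theorem, since $\gamma\le C\rho_3$. Otherwise construct $w$ for the new $u$ by Lemma 2, and take one part as in Lemma 3.

*Step 2: rescaling.* This step uses only that one part. Start with $z=\hat s^{-1/2}\Theta'\xi$, where $\Theta'$ has $r$ orthonormal rows orthogonal to the rows defining $u$. We maintain $F|z|^2\le1$. Put
$$
W=F[zu^T],\qquad V=F[zz^T]-WU^{-1}W^T .
$$
Then $\|W\|_2\le1$ and $v^TVv=\min_\beta F(v^Tz-\beta^Tu)^2$. In particular, initially
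$$
V\succeq\frac{\lambda_{\min}(S)}{\hat s}I\succeq\frac c{d\kappa}I. \tag{11}
$$

Compute
$$
\hat W=\hat F[w\bar zu^T],\qquad \hat V=\hat F[\bar z\bar z^T]-\hat W\hat W^T,\qquad z'=z-\hat Wu .
$$
Lemma 3 and (10) give
$$
\|\hat V-V\|_1\le\delta+(2\delta+\delta^2)+\delta\le5\delta. \tag{12}
$$
Moreover,
$$
F[z'z'^T]=V+(\hat W-WU^{-1})U(\hat W-WU^{-1})^T ,
$$
and the last term has trace at most $4\delta^2\le\delta$.

Let $\Pi$ project onto eigenvectors of $\hat V$ for its $s=\lceil r/2\rceil$ smallest eigenvalues. If $\operatorname{tr}\Pi\hat V>6\delta$, stop. Otherwise replace $z$ by
$$
\big(\tfrac12(I-\Pi)+8\Pi\big)z' \tag{13}
$$
and repeat. In the latter case $F|\Pi z'|^2\le12\delta$ and $F|z'|^2\le2$. So the new vector satisfies $F|z|^2\le1/2+768\delta\le1$, and Lemma 3 applies again.

Subtracting $\hat Wu$ does not change $V$, and the matrix in (13) has determinant $2^{4s-r}\ge2^r$. Each repetition therefore multiplies $\det V$ by at least $4^r$. Since $\det V\le1$, it follows from (11) that the loop stops after at most $C\ln(d\kappa)$ repetitions.

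At the stop, (12) shows that the $s$ smallest eigenvalues of $V$ have sum greater than $\delta$. Hence $v^TVv\ge(\delta/r)|v|^2$ on a subspace of codimension at most $s-1<r/2$. Take $v$ in this subspace and any $\beta$, and let $x$ be the $L^2(F)$ norm of $\beta^Tu+v^Tz$. Then $x\ge\sqrt{\delta/r}\,|v|$ and $x\ge|\beta|/2-|v|$, so
$$
|\beta|+|v|\le5\sqrt{r/\delta}\;x .
$$
Put $\tilde\xi=(u^T,z^T)^T/\sqrt2$, $\tilde S=F[\tilde\xi\tilde\xi^T]$ and $\lambda=\delta/(50r)$. The vector $\tilde\xi$ is an invertible linear image of $\xi$, and $\tilde S\preceq I$. We have shown that the quadratic form of $\tilde S$ is at least $\lambda|\cdot|^2$ on a subspace of codimension less than $r/2$.

*Step 3: selection of the resolved directions.* Put $H_0=I$. Given $H_i\succeq\tilde S$, apply Lemma 2 to $H_i^{-1/2}\tilde\xi$ and set
$$
H_{i+1}=H_i^{1/2}(\hat U+I/4)H_i^{1/2}.
$$
Since $C_1\gamma\le1/4$, we have $\tilde S\preceq H_{i+1}\preceq\tilde S+H_i/2$. After $\lceil\log_2(2/\lambda)\rceil\le C\ell$ iterations we obtain a matrix $H$ with
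$$
\tilde S\preceq H\preceq2\tilde S+\tfrac\lambda2I .
$$
By the Courant–Fischer theorem, fewer than $r/2$ eigenvalues of $H$ are below $\lambda$. Let $\lambda_i$ be the remaining eigenvalues, with orthonormal eigenvectors $v_i$. On their span, $H/4\preceq\tilde S\preceq H$ as quadratic forms. So the coordinates $\lambda_i^{-1/2}v_i^T\tilde\xi$ form a vector satisfying (9). This completes the stage.

There are at most $C\ell$ stages, and each uses at most $C\ell^2$ small parts. Thus $K$ parts suffice. The condition number affects only the number of repetitions in Step 2, which gives the bound on the running time. Outside the likely events, if a step is undefined or a loop does not stop, set $\hat S=I$. ∎

Let $\hat D=\hat S_{XX}$, and define the pilot estimators
$$
\tilde b=\hat D^{-1}\hat S_{XY},\qquad \hat\sigma^2=\hat S_{YY}-\hat S_{YX}\hat D^{-1}\hat S_{XY}.
$$
In the coordinates $(\varepsilon/\sigma,D^{-1/2}X)$, the matrix $S$ becomes $I$, and $\hat S$ lies between $I$ and $(1+C\rho_3)I$. For large $C_0$ this implies
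$$
D\preceq\hat D\preceq2D,\qquad \sigma^2\le\hat\sigma^2\le2\sigma^2,\qquad \|\tilde b-b\|_D\le C\rho_3\sigma\le\sigma/2. \tag{14}
$$

## 5 Confidence ellipsoids for $b^k$

Put
$$
\rho_1=\sqrt{dt/N},\qquad \rho_2=\rho_1+(t/N)^{1/2-1/(2q)}.
$$

**Theorem 2.** *Assume that (2) holds. For each class below there is a random ellipsoid $B_\alpha$ with the following property. For every $F$ in the class and arbitrary $F_m$, $m\ne k$, with probability at least $1-\alpha$ it contains $b$, and all its points $\beta$ satisfy:*

1. *for $\mathcal F_{\rm sym}$: $\ \|\beta-b\|_D\le C\sigma\rho_1$;*
2. *for $\mathcal F_{\rm ind}$: $\ \|\beta-b\|_\Sigma\le C\sigma\rho_1$ and $\|\beta-b\|_D\le C\sigma\rho_2$;*
3. *for $\mathcal F$: $\ \|\beta-b\|_D\le C\sigma\rho_3$.*

*On the same event $B_\alpha$ is computed in time polynomial in $n$ and $\ln\kappa$.*

*Proof.* Condition on the partition and on the small parts, and suppose that all likely events have occurred. By (14), the ellipsoid $\{\beta:\|\beta-\tilde b\|_{\hat D}\le C\hat\sigma\rho_3\}$ proves statement 3. From now on let $F\in\mathcal F_{\rm ind}$.

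*The estimating equation.* Put
$$
x=\hat D^{-1/2}X,\qquad y=(Y-X^T\tilde b)/\hat\sigma,\qquad \theta=\hat D^{1/2}(b-\tilde b)/\hat\sigma .
$$
Then $y=x^T\theta+\varepsilon/\hat\sigma$. By (14), $|\theta|\le1$ and $I/2\preceq F[xx^T]\preceq I$.

Let $\psi$ be the odd function with $\psi'(s)=\min(1,(2-|s|)_+)$, and let $\psi_T(s)=T\psi(s/T)$. Then
$$
|\psi_T|\le2T,\qquad |\psi_T(s)-s|\le|s|\,1\{|s|>T\}. \tag{15}
$$
For $T>2$, (15) shows that $F\psi_T(\varepsilon/\hat\sigma-s)$ is positive at $s=-1$ and negative at $s=1$. Let $s_*\in[-1,1]$ be a root, with $s_*=0$ for symmetric errors. Set $\theta_*=\theta+s_*\hat D^{1/2}e_1$. Then $|\theta_*|\le3$ and $y-x^T\theta_*=\varepsilon/\hat\sigma-s_*$.

Write $\chi=1\{|x|^2\le Td\}$ and define
$$
h_\beta=\chi\,x\,\psi_T(y-x^T\beta),\qquad A(\beta)=F[\chi\,xx^T\psi_T'(y-x^T\beta)] .
$$
By independence, $Fh_{\theta_*}=0$. The derivative of $Fh_\beta$ is $-A(\beta)$.

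If $|\beta-\theta_*|\le3$, then $F(y-x^T\beta)^2\le25$. Hence $\chi\psi_T'=1$ outside an event of $F$-probability at most $1/T+25/T^2$. Fix $T=T(q,L)$ so large that
$$
L^2(1/T+25/T^2)^{1-2/q}\le1/4. \tag{16}
$$
By (3), $I/4\preceq A(\beta)\preceq I$ on this ball. Integration along a segment gives
$$
|\beta+Fh_\beta-\theta_*|\le\tfrac34|\beta-\theta_*|\qquad\text{for }|\beta-\theta_*|\le3. \tag{17}
$$

*The slopes.* Let $\hat F_i$ be the weighted mean on $J_i$. Starting from $\beta_{i_0}=0$, compute
$$
\beta_{i-1}=\beta_i+\hat F_ih_{\beta_i},\qquad i=i_0,\dots,1 .
$$
The vector $\beta_i$ is independent of the observations in $J_i$, and $|h_\beta|\le C\sqrt d$ everywhere. By (4), the conditional mean of $|(\hat F_i-F)h_{\beta_i}|$ is at most $Ci\sqrt{d/N}$. By bounded differences, with probability at least $1-\alpha2^{-i-2}$,
$$
|(\hat F_i-F)h_{\beta_i}|\le Ci\sqrt{d(t+i)/N}.
$$
The right side is at most $3/4$ by (2). So the iterates stay in the ball of (17), and
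$$
|\beta_0-\theta_*|\le3(3/4)^{i_0}+C\sum_{i\ge1}(3/4)^{i-1}\,i\sqrt{d(t+i)/N}\le C\rho_1. \tag{18}
$$

*The intercept.* The residual $r=y-x^T\beta_0$ satisfies $F|r|^q\le(5L)^q$ and
$$
|Fr+s_*|=|(Fx)^T(\theta_*-\beta_0)|\le C\rho_1 .
$$
Put $\hat m=\hat F_0\psi_{T'}(r)$, where $T'=(N/t)^{1/(2q)}$. By (15), (4) and Hoeffding's inequality, with probability at least $1-\alpha/4$,
$$
|\hat m-Fr|\le C(T')^{1-q}+CT'\sqrt{t/N}\le C\rho_2 .
$$

*The ellipsoid.* Set $\hat b=\tilde b+\hat\sigma(\hat D^{-1/2}\beta_0+\hat me_1)$. Then
$$
\hat b-b=\hat\sigma\hat D^{-1/2}(\beta_0-\theta_*)+\hat\sigma(s_*+\hat m)e_1 .
$$
Let $\|v\|_{\hat\Sigma}^2=\min_s\|v+se_1\|_{\hat D}^2$, which is a quadratic form. Define
$$
B_\alpha=\Big\{\beta:\ \frac{\|\beta-\hat b\|_{\hat\Sigma}^2}{\rho_1^2}+\frac{\|\beta-\hat b\|_{\hat D}^2}{\rho_2^2}\le C\hat\sigma^2\Big\}. \tag{19}
$$
For a suitable $C$, the preceding bounds show that $b\in B_\alpha$. Statement 2 now follows from (14) and the triangle inequality. The total failure probability is at most $\alpha/2+\alpha/4+\alpha/4$.

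For symmetric errors $s_*=0$. Taking $\hat m=0$ and replacing $\rho_2$ by $\rho_1$ proves statement 1. ∎

The constant in (19) is conservative. In a fixed dimension the ellipsoid can instead be calibrated by a $\chi^2$ quantile, as in [19], without losing uniformity.

Run the construction up to (18) with $1/n$ in place of $\alpha$, and write $h=h_{\beta_0}$. On $J_0$ compute
$$
\hat A=\hat F_0[\chi\,xx^T\psi_T'(y-x^T\beta_0)],\qquad \check\beta=\beta_0+\hat A^{-1}\hat F_0h,
$$
$$
\hat h_j=\sum_{i\in J_0}(p_j^TG_{J_0}^{-1}p_i)\,h(\xi_i),\qquad
\hat\Omega=\sum_{j\in J_0}a_j^2\,(h(\xi_j)-\hat h_j)(h(\xi_j)-\hat h_j)^T .
$$
Let $Q$ be the matrix that deletes the first coordinate, so that $Qb$ is the vector of slopes. Put $\Theta=\hat\sigma Q\hat D^{-1/2}$ and $\check b=Q\tilde b+\Theta\check\beta$, and define
$$
B_\alpha^*=\big\{\beta:\ (\beta-\check b)^T(\Theta\hat A^{-1}\hat\Omega\hat A^{-1}\Theta^T)^{-1}(\beta-\check b)\le\chi^2_{d-1}(1-\alpha)\big\}.
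$$
Here $\chi^2_{d-1}(1-\alpha)$ is the quantile of order $1-\alpha$. If an inverse does not exist, take the whole space.

**Theorem 3.** *Assume that*

1. *$d$, $M$ and $\alpha$ are fixed;*
2. *for some $c_0>0$, $\det\Gamma_n\ge c_0$ and $\min_jp_j^k\ge c_0$ for all large $n$.*

*Then, uniformly over $F\in\mathcal F_{\rm ind}$ and all $F_m$, $m\ne k$,*
$$
\mathsf P\{Qb\notin B_\alpha^*\}\to\alpha ,
$$
*and the diameter of $B^*_\alpha$ in $\|\cdot\|_\Sigma$ is $O_P(\sigma/\sqrt n)$. Over $\mathcal F_{\rm sym}$ the same holds with $Q=I$, $d$ degrees of freedom and the norm $\|\cdot\|_D$.*

*Proof.* Here the constants may also depend on $d,M,c_0,\alpha$. Condition (2) holds for large $n$. With probability at least $1-1/n$, Lemma 1 and (14) hold and $|\beta_0-\theta_*|\le C\sqrt{\ln n/n}$. On this event, condition on everything except the observations in $J_0$.

Put $A=A(\beta_0)$ and $\Omega=\sum_{J_0}a_j^2\operatorname{Cov}_{P_j}h$. All functions being averaged are uniformly bounded, and all weights are $O(1/n)$. Chebyshev's inequality shows that
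$$
\hat A-A,\qquad \max_j|\hat h_j-P_jh|,\qquad n(\hat\Omega-\Omega)
$$
are uniformly $O_P(n^{-1/2})$. Since $A(\beta)$ is Lipschitz and $A\succeq I/4$,
$$
\check\beta-\theta_*=A^{-1}(\hat F_0-F)h+O_P(n^{-1}\ln n). \tag{20}
$$

Next we bound $\Omega$ from below. The variable $r_*=\varepsilon/\hat\sigma-s_*$ satisfies $1/2\le Fr_*^2\le2$. By (3) and (16), $F\psi_T^2(r_*)\ge3/8$. Independence gives
$$
\operatorname{Cov}_Fh_{\theta_*}=F[\chi xx^T]\,F\psi_T^2(r_*)\succeq\tfrac3{32}I .
$$
Also $\sup_\xi|h-h_{\theta_*}|\to0$, $\operatorname{Cov}_{P_j}h\succeq c_0\operatorname{Cov}_Fh$ and $\sum a_j^2\ge1/n$. Hence $cI\preceq n\Omega\preceq CI$ for large $n$.

By Lyapunov's theorem, $\Omega^{-1/2}(\hat F_0-F)h$ converges to $\mathcal N(0,I)$ along every sequence of admissible mixtures. Since $Qe_1=0$, we have $\check b-Qb=\Theta(\check\beta-\theta_*)$. The quadratic form defining $B_\alpha^*$, evaluated at $Qb$, therefore depends on $\Theta$ only through its row space. We may take the rows orthonormal, and then (20) gives the limit $\chi^2_{d-1}$.

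Finally, $B_\alpha^*-\check b$ is the image under $\Theta$ of an ellipsoid of Euclidean radius $O_P(n^{-1/2})$. Together with (14), this bounds the diameter. For symmetric errors $\theta_*=\theta$, and the argument applies with $Q=I$. ∎

## 6 Lower bounds

Any point of a confidence set is an estimator. It therefore suffices to bound the accuracy of estimators, with no restriction on their running time. Put $g_m=(\Gamma_n^{-1})_{mk}/(\Gamma_n^{-1})_{kk}$.

**Theorem 4.** *Assume that*

1. *condition (2) holds, and $L\ge L_0(q)$ for a sufficiently large $L_0(q)$;*
2. *for some $c_0\in(0,1)$, $p_j^k\le1-c_0$ for all $j$ and $|g_m|\le1/c_0$ for all $m$.*

*Let an estimator be within distance $\sigma\rho$ of $b$ with probability at least $3/4$, for every $F$ in a given class and all $F_m$, $m\ne k$. Then, with $c=c(q,c_0)>0$:*

1. *$\rho\ge c\sqrt{d/N}$ for $\mathcal F_{\rm sym}$ and the distance $\|\cdot\|_\Sigma$;*
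2. *$\rho\ge cN^{-1/2+1/(2q)}$ for $\mathcal F_{\rm ind}$ and the distance $\|\cdot\|_D$;*
3. *$\rho\ge c(d/N)^{1/2-1/q}$ for $\mathcal F$ and the distance $\|\cdot\|_\Sigma$.*

**Note.** The bound on $p_j^k$ excludes classified observations. The $g_m$ are bounded if $\det\Gamma_n$ is bounded away from zero, and also in the two-sample example. Since the classes are nested and $\|\cdot\|_\Sigma\le\|\cdot\|_D$, Theorems 2 and 4 together give the table in Section 1.

*Proof.* The unit ball of $\mathbb R^r$ contains $8^r$ points $v$ at mutual distances at least $1/8$. Associate a mixture with each of them. Fano's inequality shows that $v$ cannot be identified with probability $3/4$ if all laws of the sample have Kullback–Leibler divergence at most $r/2$ from one reference law. In the constructions below, $D$ does not depend on $v$ and $\sigma^2\le2$. So $\rho$ must be at least a constant times the separation of the coefficient vectors. We bound the divergence by the sum of the $\chi^2$ divergences of the individual observations.

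Put $s_j=\sum_mp_j^mg_m$. Then $g_k=1$ and $\sum_js_j^2=N$. Write $X=(1,X'^T)^T$, and let $\Phi$ be the law under which $(Y,X')$ is standard normal.

1\. Let $r=d-1$ and $\omega=c\sqrt{d/N}$. Under $F$, let $Y=\omega v^TX'+\varepsilon$ with $(\varepsilon,X')$ standard normal. Write $dF/d\Phi=1+h$. Then
$$
\ln(1+h)=\omega Yv^TX'-\omega^2(v^TX')^2/2
$$
is subexponential under $\Phi$, with scale $C\omega$. Consequently,
$$
\Phi h^4\le C\omega^4,\qquad \Phi\{|h|>c_0/2\}\le2e^{-c'/\omega}\le2n^{-2},
$$
where the last step uses (2) and a small $c$.

Let $\varphi$ be $h1\{|h|\le c_0/2\}$ minus its $\Phi$-mean. Then $|\varphi|\le c_0$, so $F_m=(1+g_m\varphi)\Phi$ is a probability distribution for each $m\ne k$. We have
$$
dP_j/d\Phi-1=s_j\varphi+p_j^k(h-\varphi).
$$
The divergence of the sample from $\Phi^{\otimes n}$ is therefore at most
$$
2N\Phi h^2+2n\Phi[h^21\{|h|>c_0/2\}]\le CN\omega^2\le r/2 .
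$$
The slopes are separated by $\omega/8$, which proves statement 1.

The other two statements use a common construction. Take a law $G$, a function $\varphi$ with $|\varphi|\le1$ and $G\varphi=0$, and a small $\omega\le c_0$. Set
$$
F=(1-\omega)\Phi+\omega(1+\varphi)G,\qquad F_m=(1+\omega g_m\varphi)G,\quad m\ne k .
$$
Let $P_j^0$ correspond to $\varphi=0$. Then $P_j=P_j^0+\omega s_j\varphi G$ and $P_j^0\ge c_0G$. So the divergence of the sample from $\bigotimes_jP_j^0$ is at most $\omega^2N/c_0$. This is at most $r/2$ for $\omega=c\sqrt{r/N}$.

2\. Let $r=1$. Let $G$ be the law of $(\omega^{-1/q}Y,X')$ under $\Phi$, and put $\varphi=v\operatorname{sign}Y$. In every component, $Y$ is independent of $X$. The slopes of $F$ vanish, and its intercept is $\sqrt{2/\pi}\,\omega^{1-1/q}v$.

3\. Let $r=d-1$. Let $G$ be the law of $\omega^{-1/q}(Y,X')$ under $\Phi$, and put $\varphi=|v|\operatorname{sign}(Y)\operatorname{sign}(v^TX')$. Then $FY=0$, $FX'=0$ and
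$$
F[X'X'^T]=(1-\omega+\omega^{1-2/q})I,\qquad F[X'Y]=\tfrac2\pi\,\omega^{1-2/q}v .
$$

In both cases, for small $c$, we have $FY^2\le2$, $S\succeq I/2$ and $F|a^T\xi|^q\le C(q)|a|^q$ for all $a$. Thus (1) holds with $L_0(q)$. The separations are at least $c\omega^{1-1/q}$ and $c\omega^{1-2/q}$, respectively. Substituting $\omega=c\sqrt{r/N}$ completes the proof. ∎

**Note.** In the proof of statement 2, every component is a linear regression with independent errors and finite moments of all orders. So this bound holds within the model of [19], where $q=4$ gives $\sigma N^{-3/8}$. It is compatible with root-$n$ asymptotic normality at a fixed mixture, because the least favourable distributions depend on $N$.

## 7 Concluding remarks

The dependence of the LS ellipsoids on the other components can be removed without assuming normality. For the slopes, and for all coefficients when the errors are symmetric, the mixture is worth $N$ classified observations up to a constant factor. This holds whatever the other components are, and it is achieved in polynomial time with nearly linear sample size. A real loss remains for the intercept under asymmetric errors, and for all coefficients when the errors are only uncorrelated with the regressors.

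The construction requires $q$ and an upper bound on $L$. Its constants have not been optimized, and no simulations were carried out. The radii are shown to be optimal for a fixed confidence level. We do not know whether the factor $\nu\ell^7$ in (2) can be removed by a polynomial-time method.
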